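# On the Complexity of Linear Prediction: Midpoints, Telescoping, and Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Kakade, Sridharan and Tewari bounding the Rademacher and Gaussian complexities of linear classes constrained by a strongly convex function. The constant is unchanged, and the norm, the dimension and the convex domain are arbitrary. The proof consists of one telescoping sum and the Cauchy–Schwarz inequality. It needs no Fenchel conjugate, no derivative, no attained optimum and no tuning parameter. The method is adapted from Pisier's work on martingales in uniformly convex spaces.

## 1 Introduction

Many learning methods fit a linear predictor while keeping a complexity function $F$ small. Given examples $\{(\mathbf{x}_i,y_i)\}_{i=1}^n$ and a loss $\ell$, they solve

$$\min_{\mathbf{w}\,:\,F(\mathbf{w})\le W_*^2}\ \frac1n\sum_{i=1}^n \ell(\langle \mathbf{w},\mathbf{x}_i\rangle,y_i)\ .$$

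Kakade et al. [2008] showed that if $F$ is $\sigma$-strongly convex and the inputs have norm at most $X$, then the feasible predictors have Rademacher and Gaussian complexity at most $XW_*\sqrt{2/(\sigma n)}$. From this one estimate they derived risk bounds, margin bounds, covering number bounds and a PAC-Bayes theorem. Our aim is to prove the estimate as simply as possible.

Their proof has four steps. The Fenchel–Young inequality, with a free parameter $\lambda$, transfers the problem to the conjugate $F^*$. A cited duality theorem shows that $F^*$ is differentiable and has a quadratic upper bound. A supermartingale lemma controls $F^*$ along a random walk. Finally, $\lambda$ is optimized.

The shortest treatment we know is that of Kakade et al. [2012], which streamlines these steps and rests on the same duality theorem. Lugosi and Neu [2022] also use the smoothness of a conjugate to prove related generalization bounds. Alternatively, one can pass through the regret of an online algorithm, as in Srebro et al. [2011]. The work then lies in constructing the iterates, proving the regret bound and choosing a step size.

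We work with $F$ itself, and obtain the following:

- **Complexity Bounds:** Both bounds follow, with the original constant, from the definition of strong convexity at midpoints. None of the four steps above is used.
- **General Multipliers:** The original proof also covers multipliers that merely have mean zero and variance one. We recover this case too.
- **Sequential Bounds:** The same calculation applies when each input depends on the earlier signs.

The technique comes from Banach space theory. Telescoping a midpoint inequality along a dyadic martingale is the classical route from uniform convexity to martingale cotype [Pisier, 1975]. Pairing two martingales increment by increment is the classical route from cotype to type. The closest account we know is Wenzel [2004, Theorem 1 and Proposition 3], and when $F$ is a squared norm our argument is essentially those two proofs combined. Our contribution is the observation that this calculation, applied to the weight vector as a function of the signs, proves the full theorem for every strongly convex $F$ on every convex set.

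## 2 Preliminaries

Inputs $\mathbf{x}$ lie in a real vector space with norm $\|\cdot\|$. Weight vectors lie in a convex subset $S$ of the dual space, whose norm $\|\cdot\|_*$ satisfies $\langle\mathbf{w},\mathbf{x}\rangle\le\|\mathbf{w}\|_*\|\mathbf{x}\|$.

For $\sigma>0$, we call $F:S\to\mathbb{R}$ $\sigma$-strongly convex w.r.t. $\|\cdot\|_*$ if, for all $\mathbf{u},\mathbf{v}\in S$ and $\alpha\in[0,1]$,

$$F(\alpha\mathbf{u}+(1-\alpha)\mathbf{v})\le\alpha F(\mathbf{u})+(1-\alpha)F(\mathbf{v})-\frac\sigma2\alpha(1-\alpha)\|\mathbf{u}-\mathbf{v}\|_*^2\ . \tag{1}$$

The main proof uses only the case $\alpha=1/2$, which says that whenever $\mathbf{m}\pm\mathbf{d}\in S$,

$$\frac\sigma2\|\mathbf{d}\|_*^2\le\frac{F(\mathbf{m}+\mathbf{d})+F(\mathbf{m}-\mathbf{d})}2-F(\mathbf{m})\ . \tag{2}$$

Let $\epsilon_1,\dots,\epsilon_n$ be uniform signs, $g_1,\dots,g_n$ standard normal variables, and $\mathbf{x}_1,\dots,\mathbf{x}_n$ an i.i.d. sample, all independent. The Rademacher and Gaussian complexities of a class $\mathcal{F}$ are

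$$\mathcal{R}_n(\mathcal{F})=\mathbb{E}\sup_{f\in\mathcal{F}}\frac1n\sum_{i=1}^n\epsilon_if(\mathbf{x}_i)\ ,\qquad \mathcal{G}_n(\mathcal{F})=\mathbb{E}\sup_{f\in\mathcal{F}}\frac1n\sum_{i=1}^n g_if(\mathbf{x}_i)\ .$$

## 3 Complexities of Linear Classes

For a nonempty $\mathcal{W}\subseteq S$, write $\mathcal{F}_\mathcal{W}=\{\mathbf{x}\mapsto\langle\mathbf{w},\mathbf{x}\rangle:\mathbf{w}\in\mathcal{W}\}$.

**Theorem 1.** (Kakade et al. [2008]) *Suppose that $S$ is convex, that $F:S\to[0,\infty)$ is $\sigma$-strongly convex w.r.t. $\|\cdot\|_*$, and that all inputs satisfy $\|\mathbf{x}\|\le X$. For $\mathcal{W}=\{\mathbf{w}\in S:F(\mathbf{w})\le W_*^2\}$,*

$$\mathcal{R}_n(\mathcal{F}_\mathcal{W})\le XW_*\sqrt{\frac2{\sigma n}}\ ,\qquad \mathcal{G}_n(\mathcal{F}_\mathcal{W})\le XW_*\sqrt{\frac2{\sigma n}}\ .$$

The original assumption that $S$ is closed is not needed. The normalization $F\ge0$ is implicit in the original manuscript: all its examples satisfy it, and its supermartingale lemma uses $F^*(0)=-\inf F\le0$. Kakade et al. [2012] assume $\inf F=0$ explicitly. Without a normalization the statement is false. For $F(w)=w^2-3$ on $\mathbb{R}$, with $\sigma=2$ and $n=X=W_*=x_1=1$, the Rademacher complexity is $2$ while the bound is $1$. Section 4.1 gives the correct form for unnormalized $F$.

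### 3.1 Examples

These standard cases illustrate the statement and are not used in its proof.

**(1) Euclidean norm.** The function $F(\mathbf{w})=\|\mathbf{w}\|_2^2$ has $\sigma=2$, so the bound is $XW_*/\sqrt n$. On a sample of orthogonal inputs of norm $X$, the Rademacher average equals this value.

**(2) $L_p/L_q$ norms.** For $2\le p<\infty$ and $1/p+1/q=1$, the function $\|\mathbf{w}\|_q^2$ is $2(q-1)$-strongly convex w.r.t. $\|\cdot\|_q$ [Ball et al., 1994]. For $\|\mathbf{x}\|_p\le X$ the bound is $XW_*\sqrt{(p-1)/n}$.

**(3) $L_\infty/L_1$ norms.** On the probability simplex in $\mathbb{R}^d$, relative entropy to the uniform distribution takes values in $[0,\log d]$. By Pinsker's inequality it is $1$-strongly convex w.r.t. $\|\cdot\|_1$. For $\|\mathbf{x}\|_\infty\le X$ the bound is $X\sqrt{2\log(d)/n}$.

### 3.2 The Proof

Let the weight vector depend on the signs, and reveal the signs one at a time. To correlate with $\epsilon_i$, its conditional mean must move when $\epsilon_i$ is revealed. Each move raises the expected value of $F$, and the total rise is at most $W_*^2$.

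*Proof of Theorem 1.* We show that for any fixed vectors $\mathbf{x}_1,\dots,\mathbf{x}_n$,

$$\mathbb{E}\sup_{\mathbf{w}\in\mathcal{W}}\sum_i\langle\mathbf{w},\epsilon_i\mathbf{x}_i\rangle\ \le\ W_*\sqrt{\frac2\sigma\sum_i\|\mathbf{x}_i\|^2}\ . \tag{3}$$

There are finitely many sign vectors $\epsilon$, so it suffices to prove this with the supremum replaced by an arbitrary choice $\mathbf{w}=\mathbf{w}(\epsilon)\in\mathcal{W}$.

Let $\mathbf{w}_i=\mathbb{E}[\mathbf{w}\mid\epsilon_1,\dots,\epsilon_i]$ for $0\le i\le n$. These are finite averages, so they lie in $S$. Given $\epsilon_1,\dots,\epsilon_{i-1}$, the two possible values of $\mathbf{w}_i$ have midpoint $\mathbf{w}_{i-1}$. Thus

$$\mathbf{w}_i=\mathbf{w}_{i-1}+\epsilon_i\mathbf{d}_i\ ,$$

where $\mathbf{w}_{i-1}$ and $\mathbf{d}_i$ depend only on $\epsilon_1,\dots,\epsilon_{i-1}$. It follows that

$$\mathbb{E}\langle\mathbf{w},\epsilon_i\mathbf{x}_i\rangle=\mathbb{E}\langle\mathbf{w}_i,\epsilon_i\mathbf{x}_i\rangle=\mathbb{E}\langle\mathbf{d}_i,\mathbf{x}_i\rangle\le\mathbb{E}\big[\|\mathbf{d}_i\|_*\|\mathbf{x}_i\|\big]\ , \tag{4}$$

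while (2) gives

$$\frac\sigma2\sum_i\mathbb{E}\|\mathbf{d}_i\|_*^2\le\sum_i\big(\mathbb{E}F(\mathbf{w}_i)-\mathbb{E}F(\mathbf{w}_{i-1})\big)=\mathbb{E}F(\mathbf{w})-F(\mathbf{w}_0)\le W_*^2\ . \tag{5}$$

Summing (4) over $i$ and applying Cauchy–Schwarz and (5) proves (3).

When all $\|\mathbf{x}_i\|\le X$, dividing (3) by $n$ gives the Rademacher bound for every sample. For the Gaussian bound, note that $(g_i)$ and $(\epsilon_ig_i)$ have the same law. Apply (3) to the vectors $g_i\mathbf{x}_i$ with $g$ fixed, and then use $\mathbb{E}\sqrt{\sum_ig_i^2}\le\sqrt n$. □

## 4 Corollaries

The applications in Kakade et al. [2008] use Theorem 1 only through its statement, so the proof above can replace theirs with no other change. We record two further consequences of the argument.

### 4.1 Bounds Without a Constraint

The assumptions $F\ge0$ and $F(\mathbf{w})\le W_*^2$ entered only in the last inequality of (5). Omitting that inequality gives the following.

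**Corollary 2.** *Let $F:S\to\mathbb{R}$ satisfy (2). For any map $\mathbf{w}:\{\pm1\}^n\to S$ and any fixed $\mathbf{x}_1,\dots,\mathbf{x}_n$,*

$$\mathbb{E}\sum_i\langle\mathbf{w},\epsilon_i\mathbf{x}_i\rangle\le\sqrt{\frac2\sigma\big(\mathbb{E}F(\mathbf{w})-F(\mathbb{E}\mathbf{w})\big)\sum_i\|\mathbf{x}_i\|^2}\ .$$

In particular, Theorem 1 holds for $F$ of either sign if $W_*$ is replaced in the bounds by $\sqrt{W_*^2-\inf_SF}$.

### 4.2 General Multipliers

Kakade et al. [2008] remark that their argument uses only the first two moments of the multipliers. The present method has the same reach.

**Corollary 3.** *Let $\mathcal{W}$ be as in Theorem 1. Inequality (3) remains true when the signs are replaced by independent real random variables $\xi_i$ with mean zero and variance one.*

*Proof.* See the appendix. □

## 5 Discussion: Relations to Online Learning

In online learning, the role of Rademacher complexity is played by a sequential version in which each input may depend on the earlier signs. Rakhlin et al. [2015] bound this quantity for linear classes with a uniformly convex regularizer. In the strongly convex case, our proof already covers it.

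**Corollary 4.** *Let $\mathcal{W}$ be as in Theorem 1, and let each $\mathbf{x}_i$ be a function of $\epsilon_1,\dots,\epsilon_{i-1}$ with $\|\mathbf{x}_i\|\le X$. Then*

$$\mathbb{E}\sup_{\mathbf{w}\in\mathcal{W}}\sum_i\langle\mathbf{w},\epsilon_i\mathbf{x}_i\rangle\le XW_*\sqrt{\frac{2n}\sigma}\ .$$

*Proof.* The first equality in (4) needs only that $\epsilon_i\mathbf{x}_i$ is determined by $\epsilon_1,\dots,\epsilon_i$. The second needs only that $\langle\mathbf{w}_{i-1},\mathbf{x}_i\rangle$ is independent of $\epsilon_i$. Both still hold, and (5) does not involve the inputs. Cauchy–Schwarz finishes the proof as before. □

Kakade et al. [2008] observed that their complexity bound agrees with the regret bound of mirror descent. Corollary 4 gives one reason to expect the same estimate in both settings: inequality (5) limits how far the conditional mean of the weight vector can move, however the inputs are chosen. The dual proof has the additional benefit of supplying an online algorithm, through $\nabla F^*$, but the complexity bound does not require one.

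## Appendix

*Proof of Corollary 3.* First suppose that each $\xi_i$ takes two values $a_i,b_i$, with probabilities $\alpha_i,1-\alpha_i$. Choose $\mathbf{w}=\mathbf{w}(\xi)\in\mathcal{W}$ and set $\mathbf{w}_i=\mathbb{E}[\mathbf{w}\mid\xi_1,\dots,\xi_i]$. Every function of a two-valued variable is affine in that variable. Since $\mathbb{E}\xi_i=0$, we get $\mathbf{w}_i=\mathbf{w}_{i-1}+\xi_i\mathbf{d}_i$, with $\mathbf{d}_i$ determined by $\xi_1,\dots,\xi_{i-1}$.

Now (4) holds because $\mathbb{E}\xi_i=0$ and $\mathbb{E}\xi_i^2=1$. Inequality (5) follows from (1) with $\alpha=\alpha_i$, because $\alpha_i(1-\alpha_i)(a_i-b_i)^2=\mathbb{E}\xi_i^2=1$. Hence (3) holds in this case.

For the general case, we use the decomposition familiar from Skorokhod embedding. If $\xi$ has law $\mu$, mean zero and $c=\mathbb{E}|\xi|/2>0$, then

$$\mu=\mu(\{0\})\,\delta_0+\int_{a>0}\int_{b<0}\frac{a\,\delta_b-b\,\delta_a}{a-b}\cdot\frac{a-b}{c}\ \mu(db)\,\mu(da)\ ,$$

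since $\int_{a>0}a\,\mu(da)=\int_{b<0}(-b)\,\mu(db)=c$. This writes $\mu$ as a mixture of mean-zero laws, each supported on at most two points.

Draw such a component independently for each $i$, and let $s_i^2$ be its variance, so that $\mathbb{E}s_i^2=1$. Condition on the components and discard the indices with $s_i=0$. The two-valued case, applied to the multipliers $\xi_i/s_i$ and the vectors $s_i\mathbf{x}_i$, gives

$$\mathbb{E}\sup_{\mathbf{w}\in\mathcal{W}}\sum_i\langle\mathbf{w},\xi_i\mathbf{x}_i\rangle\le W_*\,\mathbb{E}\sqrt{\frac2\sigma\sum_is_i^2\|\mathbf{x}_i\|^2}\le W_*\sqrt{\frac2\sigma\sum_i\|\mathbf{x}_i\|^2}\ ,$$

where the last step is Jensen's inequality. □
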